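# A Sharp Entropy Power Inequality for Kernel Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropies of Gaussian-kernel covariance operators are widely used to score the diversity of generative models. We prove a sharp entropy power inequality for the order-one score, whose exponential is the Vendi score. Let $V_\sigma(X)$ be the per-coordinate variance of the isotropic Gaussian that has the same score as $X$ at bandwidth $\sigma$. For independent random vectors in $\mathbb R^d$ with finite second moments, we show that

$$V_\sigma(X+Y)\ \ge\ V_{\sigma_1}(X)+V_{\sigma_2}(Y)\qquad\text{whenever }\sigma^2\ge\sigma_1^2+\sigma_2^2 .$$

Every pair of isotropic Gaussians attains equality, and the bandwidth condition cannot be weakened when $d\ge2$. The Shannon–Stam inequality is the zero-bandwidth limit. On Gaussian-kernel covariance operators, the result is strictly stronger than the entropy photon-number inequality of quantum information theory. We also prove a version for overlapping subset sums, and deduce sharp bounds on how the score responds to noise and to a change of bandwidth. The proof uses a family of kernel Fisher informations, whose parameters are matched across the summands by a quantile coupling.

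## 1 Introduction

A common way to measure the diversity of generated data is to take the entropy of the eigenvalues of a kernel covariance operator. The Rényi kernel entropy (RKE) of Jalali, Li and Farnia [1] and the Vendi score of Friedman and Dieng [2] both have this form. For the Gaussian kernel and order two, [1] gives two interpretations of the score. It counts the components of a well-separated mixture, and after normalization it tends to a differential entropy as the bandwidth vanishes.

Both interpretations concern limiting regimes, whereas the score is used at a fixed positive bandwidth on arbitrary data. It is therefore natural to ask which exact laws of entropy it obeys there. How much must the score rise when noise is added? What does its value at one bandwidth imply about another? For differential entropy, such questions are governed by the entropy power inequality (EPI) of Shannon and Stam [6, 7].

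A Gaussian-kernel covariance operator is a mixture of coherent states, so quantum EPIs apply to it. The strongest of these is the entropy photon-number inequality, conjectured in [15], with a proof announced in 2026 [16]. Even this inequality loses something on kernel covariance operators. For isotropic Gaussian summands, it is tight only when the two summands have the same score.

We prove an inequality for the order-one kernel entropy that is tight for all isotropic Gaussians. It therefore determines the least possible score of a sum, given the scores of its summands. Our contributions, all for the Gaussian kernel and distributions with finite second moments, are:

- A sharp kernel EPI in every dimension, and its extension to overlapping subset sums.
- A proof that its bandwidth condition is necessary in every dimension $d\ge2$.
- A sharp comparison of scores across bandwidths, and with differential entropy.
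- A Stam inequality for a family of kernel Fisher informations, which allows each summand its own parameter.

## 2 Related Work

Matrix-based entropies were studied by Sanchez Giraldo, Rao and Principe [3]. Bach [4] developed the von Neumann entropy of kernel covariance operators and related it to Shannon entropy. The works [1, 2] use these quantities to evaluate generative models, and [5] studies their convergence with the sample size. Our results concern the scores themselves, and hold for empirical and population distributions alike.

The classical EPI follows from a Fisher information inequality integrated along the heat flow [7]. We use the linear form of this argument associated with Lieb [8], and integrate over noise levels as in Verdú and Guo [9]. The subset-sum inequalities are due to Artstein, Ball, Barthe and Naor [10] and to Madiman and Barron [11], from whom we take the use of Hoeffding's decomposition. Our bandwidth comparison is a kernel counterpart of the Gaussian single-crossing property in [12].

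The quantum EPI was established by König and Smith [13] and by De Palma, Mari and Giovannetti [14]. Huber, König and Vershynina [18] treat classical noise acting on a quantum state. The closest earlier statement is the photon-number inequality [15, 16]. We do not use it, and we compare the two inequalities in Section 4.3.

The closest earlier method is that of Beigi and Mehrabi [17], who adapt the Madiman–Barron argument to quantum convolution through an integral representation of quantum Fisher information. The quadratic forms in such representations are standard [19]. The additional steps here are to compare these forms at different parameter values, using the special structure of kernel covariance operators, and to match the parameters so that every isotropic Gaussian gives equality.

## 3 Preliminaries

### 3.1 Kernel Covariance Operators and Their Entropy

All random vectors take values in $\mathbb R^d$ and have finite second moments. Bandwidths are positive, logarithms are natural, and inner products are conjugate-linear in the first argument.

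Let $\gamma_\sigma=\mathcal N(0,\sigma^{-2}I)$ and $\chi_x(w)=e^{i\langle x,w\rangle}$. In $L^2(\gamma_\sigma)$,

$$\langle\chi_x,\chi_y\rangle=k_\sigma(x,y):=\exp\Big(-\frac{\|x-y\|^2}{2\sigma^2}\Big).$$

The kernel covariance operator and the kernel entropy of $X$ are

$$C_X=\mathbb E[\chi_X\chi_X^*],\qquad H_\sigma(X)=-\operatorname{Tr}(C_X\log C_X).$$

Thus $H_\sigma$ is the order-one member of the RKE family, and $e^{H_\sigma}$ is the Vendi score.

### 3.2 Entropy Powers

For $X\sim\mathcal N(0,v\sigma^2)$ in one dimension, the eigenvalues of $C_X$ form a geometric distribution with mean $(\sqrt{1+4v}-1)/2$ [20, §4.3.1]. Write $g(p)=(p+1)\log(p+1)-p\log p$. The entropy of this distribution is

$$s(v):=g\Big(\frac{\sqrt{1+4v}-1}{2}\Big)=\frac12\int_0^1\log\Big(1+\frac{v}{\theta(1-\theta)}\Big)\,d\theta .\tag{1}$$

The two expressions agree because both vanish at $v=0$ and both have derivative

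$$s'(v)=\frac2\nu\operatorname{artanh}\frac1\nu,\qquad \nu=\sqrt{1+4v}.$$

The function $s$ is an increasing bijection of $[0,\infty)$. By (1), $s(v)\ge\frac12\log(e^2v)$, and the difference tends to zero as $v\to\infty$.

**Definition.** The *kernel entropy power* of $X$ is

$$V_\sigma(X):=\sigma^2\,s^{-1}\big(H_\sigma(X)/d\big).$$

If $X\sim\mathcal N(\mu,VI)$, then $V_\sigma(X)=V$ for every $\sigma$. In general, $V_{c\sigma}(cX)=c^2V_\sigma(X)$ for $c>0$.

Shannon's entropy power is $N(X)=e^{2h(X)/d}/(2\pi e)$, where $h$ is differential entropy. We set $N(X)=0$ if $X$ has no density.

### 3.3 Coherent States

The vector $\chi_x$ is a $d$-mode coherent state with real amplitude $x/\sigma$. Hence $C_X$ has mean photon number $\mathbb E\|X\|^2/\sigma^2$. Von Neumann entropy is finite and continuous in trace norm on any set of $d$-mode states with bounded mean photon number [21]. Since $\|\chi_x\chi_x^*-\chi_y\chi_y^*\|_1\le2\|x-y\|/\sigma$, it follows that

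$$\mathbb E\|X^{(k)}-X\|^2\to0\quad\Longrightarrow\quad V_\sigma(X^{(k)})\to V_\sigma(X).\tag{2}$$

By scaling, $V_\sigma(X)$ is also continuous in $\sigma$.

## 4 An Entropy Power Inequality for Kernel Entropy

### 4.1 Kernel Entropy of Independent Sums

**Theorem 1.** *Let $X,Y$ be independent random vectors in $\mathbb R^d$ with finite second moments. If $\sigma^2\ge\sigma_1^2+\sigma_2^2$, then*

$$V_\sigma(X+Y)\ge V_{\sigma_1}(X)+V_{\sigma_2}(Y).$$

*Equality holds whenever $X$ and $Y$ are isotropic Gaussians.*

By scaling, the theorem gives an inequality in which all three scores use one bandwidth. For $0<\eta<1$,

$$V_\sigma\big(\sqrt\eta\,X+\sqrt{1-\eta}\,Y\big)\ge\eta V_\sigma(X)+(1-\eta)V_\sigma(Y).\tag{3}$$

Theorem 1 is a special case of the next result. For $T\subseteq\{1,\dots,m\}$, write $X_T=\sum_{i\in T}X_i$.

**Theorem 2.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^d$ with finite second moments, and let $S$ be their sum. Let $\mathcal C$ be a family of nonempty index sets in which every index occurs at most $r$ times, where $r\ge1$. Suppose that $\sigma_T\le\sigma$ for all $T\in\mathcal C$ and that $\sum_{T\in\mathcal C}\sigma_T^2\le r\sigma^2$. Then*

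$$V_\sigma(S)\ge\frac1r\sum_{T\in\mathcal C}V_{\sigma_T}(X_T).$$

*Proof of Theorems 1 and 2.* See Appendix A.1. ∎

The bandwidth condition in Theorem 1 is exact outside dimension one.

**Proposition 1.** *If $d\ge2$ and $\sigma^2<\sigma_1^2+\sigma_2^2$, there are independent, possibly degenerate, Gaussian vectors with $V_\sigma(X+Y)<V_{\sigma_1}(X)+V_{\sigma_2}(Y)$.*

*Proof.* See Appendix A.2. ∎

### 4.2 Dependence on Bandwidth and Noise

**Theorem 3.** *Let $X$ have finite second moment, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Then $V_\sigma(X)$ is nondecreasing in $\sigma$, and*

$$N(X)\le V_\sigma(X)\le N\big(X+\tfrac\sigma2Z\big),\qquad\lim_{\sigma\to0}V_\sigma(X)=N(X).$$

*Proof.* See Appendix A.3. ∎

Suppose that a dataset and an isotropic Gaussian in the same dimension have equal Vendi scores at one bandwidth. By Theorem 3, the dataset scores at least as high at every larger bandwidth, and at most as high at every smaller one.

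The theorem also shows that isotropic Gaussians minimize the score, at every bandwidth, among densities with a given differential entropy. Letting all bandwidths tend to zero in Theorems 1 and 2 recovers the inequalities of Shannon–Stam and Madiman–Barron.

**Corollary 1.** *For independent $X,Y$ with finite second moments and every $\sigma>0$,*

$$V_\sigma(X+Y)\ge V_\sigma(X)+N(Y),$$

*with equality for isotropic Gaussians.*

*Proof.* Apply Theorem 1 with $\sigma_2=\varepsilon$ and $\sigma_1^2=\sigma^2-\varepsilon^2$. Use $V_\varepsilon(Y)\ge N(Y)$ and let $\varepsilon\to0$. ∎

For example, a Gaussian mixture with random center $M$ and common component covariance $\Sigma$ has kernel entropy power at least $V_\sigma(M)+(\det\Sigma)^{1/d}$. No separation of the centers is needed.

Similarly, (3) bounds the forward process of a diffusion model:

$$V_\sigma\big(\sqrt\eta X+\sqrt{1-\eta}Z\big)\ge\eta V_\sigma(X)+1-\eta.$$

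This bound is attained for every value of the initial score.

### 4.3 Comparison with the Photon-Number Inequality

A beam splitter of transmissivity $\eta$ maps $C_X\otimes C_Y$ to $C_W$, where $W=\sqrt\eta X+\sqrt{1-\eta}Y$. Let $p_X=g^{-1}(H_\sigma(X)/d)$ be the entropy photon number. The inequality of [15, 16] states that

$$p_W\ge\bar p:=\eta p_X+(1-\eta)p_Y.$$

Since $V_\sigma(X)=\sigma^2p_X(p_X+1)$, inequality (3) reads

$$p_W(p_W+1)\ \ge\ \bar p(\bar p+1)+\eta(1-\eta)(p_X-p_Y)^2 .\tag{4}$$

This is strictly stronger whenever $p_X\ne p_Y$. The improvement cannot hold for all quantum states, because thermal inputs give $p_W=\bar p$.

As an illustration, take $\eta=\frac12$, $p_X=0$ and $p_Y=3$. The photon-number inequality bounds the Vendi score of $W$ below by $e^{dg(3/2)}\approx5.38^d$. Inequality (4) gives $e^{dg(2)}=6.75^d$, which is the exact minimum.

## 5 Kernel Fisher Information and Its Properties

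This section states the tools behind Theorem 2. By (2), we need them only for finitely supported random vectors.

Let $U$ be a random vector and $\pi$ a probability measure on $\mathbb R^d$, at least one of which is finitely supported. The operator $\rho=\mathbb E[\chi_U\chi_U^*]$ on $L^2(\pi)$ has finite rank, and its range consists of bounded functions. Choose an orthonormal eigenbasis $(u_j)$ with eigenvalues $\lambda_j$.

For $f\in L^2(\pi)$, the entry $f_{jk}=\int\bar u_jfu_k\,d\pi$ is defined whenever $\lambda_j+\lambda_k>0$. All double sums below run over such pairs. For real $f$ and $t>0$, set

$$\kappa_{jk}(t)=\frac{(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k+t(\lambda_j-\lambda_k)^2},\qquad
F_{U,\pi}(t;f)=\sum_{j,k}\frac{\lambda_j+\lambda_k}2\,\kappa_{jk}(t)\,|f_{jk}|^2 .$$

Let $w_\ell$ denote the $\ell$th coordinate function. For finitely supported $X$ and $n>0$, define the *kernel Fisher information*

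$$J_X(\sigma,n)=\sum_{\ell=1}^dF_{X,\gamma_\sigma}(n/\sigma^2;w_\ell).$$

It plays the role of the classical Fisher information of $X+\sqrt nZ$.

**Theorem 4.** *Let $X,X_1,\dots,X_m$ be finitely supported, with $X_1,\dots,X_m$ independent, and let $S,\mathcal C,r$ be as in Theorem 2.*

*(a) Suppose that $0<n_T\le n\le\sigma^2/4$ and $n_0:=rn-\sum_Tn_T\ge0$. For real numbers $b_T$, put $b_0=r-\sum_Tb_T$. Then*

$$rJ_S(\sigma,n)\le\sum_Tb_T^2J_{X_T}(\sigma,n_T)+\frac{d\,b_0^2}{n_0}.$$

*If $n_0=0$, we require $b_0=0$ and omit the last term.*

*(b) If $\sigma'\le\sigma$ and $0<n\le\sigma'^2/4$, then $J_X(\sigma,n)\le J_X(\sigma',n)$.*

*Proof.* See Appendix A.4. ∎

Kernel entropy is an average, over the ratio $t=n/\sigma^2$, of integrals of $J$. We parametrize this average by quantiles. For $0<\alpha<1$ and $v>0$, define

$$q_\alpha(v)=\frac14\Big[1-\nu^2\tanh^2\Big(\alpha\operatorname{artanh}\frac1\nu\Big)\Big]\in\Big(0,\frac14\Big),\qquad\nu=\sqrt{1+4v}.$$

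These are the quantiles of $\theta(1-\theta)$ when $\theta\in(0,1)$ has density proportional to $1/(v+\theta(1-\theta))$.

**Theorem 5.** *Let $X$ be finitely supported. For $0<t\le\frac14$ and $n,V>0$, define*

$$D_X(t,n,V)=\int_n^\infty\Big[\frac d{V+z}-J_X\big(\sqrt{z/t},\,z\big)\Big]dz .$$

*Given $\sigma,V>0$, put $v=V/\sigma^2$, $t_\alpha=q_\alpha(v)$ and $n_\alpha=\sigma^2t_\alpha$. Then*

$$H_\sigma(X)-d\,s(v)=\frac{s'(v)}{\sigma^2}\int_0^1(V+n_\alpha)\,D_X(t_\alpha,n_\alpha,V)\,d\alpha .$$

*Both integrals converge absolutely.*

*Proof.* See Appendix A.5. ∎

The last ingredient shows that giving every summand the same quantile $\alpha$ produces parameters allowed by Theorem 4.

**Proposition 2.** *Fix $0<\alpha<1$. On $(0,\infty)^2$, the functions*

$$\mathsf n(V,y)=y\,q_\alpha(V/y),\qquad\mathsf R(V,y)=\frac{V+\mathsf n(V,y)}{q_\alpha(V/y)}$$

*are nondecreasing in each variable. The function $\mathsf n$ is also superadditive and homogeneous of degree one.*

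*Proof.* See Appendix A.6. ∎

## 6 Conclusion

The order-one Gaussian-kernel entropy satisfies an exact entropy power inequality at positive bandwidths. Isotropic Gaussians are extremal for addition, for noise and for a change of bandwidth.

Our argument does not cover other Rényi orders, including the order-two score emphasized in [1], and it does not classify all cases of equality. Proposition 1 also leaves open whether $V_\sigma(X+Y)\ge V_\sigma(X)+V_\sigma(Y)$ holds in dimension one. On the integers, that inequality would give an explicit form of Tao's discrete EPI [23].

# A Appendix

Sections A.4–A.6 do not depend on Sections A.1–A.3.

## A.1 Proof of Theorems 1 and 2

Theorem 1 is Theorem 2 with $\mathcal C=\{\{1\},\{2\}\}$ and $r=1$. Its equality statement follows from the definition of $V_\sigma$.

To prove Theorem 2, approximate each $X_i$ in $L^2$ by finitely valued functions of $X_i$. By (2), we may assume that all supports are finite.

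Put $V_T=V_{\sigma_T}(X_T)$ and $V=r^{-1}\sum_TV_T$. Discard the sets with $V_T=0$. This preserves the hypotheses, and there is nothing to prove if no set remains.

Assume first that $V_T\le V$ for every $T$. This is automatic when $r=1$.

**Matching the parameters.** Fix $\alpha\in(0,1)$ and set

$$t=q_\alpha(V/\sigma^2),\quad n=\sigma^2t,\qquad t_T=q_\alpha(V_T/\sigma_T^2),\quad n_T=\sigma_T^2t_T .$$

Proposition 2 gives

$$n_T\le n,\qquad\sum_Tn_T\le\mathsf n(rV,r\sigma^2)=rn,\qquad\frac{V_T+n_T}{t_T}\le\frac{V+n}t .$$

Define

$$n_0=rn-\sum_Tn_T,\qquad b_T=\frac{V_T+n_T}{V+n},\qquad b_0=\frac{n_0}{V+n}.$$

Then $b_0+\sum_Tb_T=r$, $0<b_T\le1$ and $b_T/t_T\le1/t$. If $n_0=0$, all terms with index $0$ are omitted below.

**The flow.** For $z\ge0$, put

$$\sigma(z)^2=\frac{n+z}t=\sigma^2+\frac zt,\qquad\sigma_T(z)^2=\frac{n_T+b_Tz}{t_T}=\sigma_T^2+\frac{b_Tz}{t_T}.$$

The inequalities above imply $\sigma_T(z)\le\sigma(z)$ and $n_T+b_Tz\le n+z$. Moreover,

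$$r(n+z)-\sum_T(n_T+b_Tz)=n_0+b_0z .$$

Since $t,t_T<\frac14$, we may apply Theorem 4(a) at bandwidth $\sigma(z)$, and then Theorem 4(b) to each $X_T$. This yields

$$rJ_S(\sigma(z),n+z)\le\sum_Tb_T^2J_{X_T}(\sigma_T(z),n_T+b_Tz)+\frac{d\,b_0^2}{n_0+b_0z}.\tag{5}$$

We have $V_T+n_T+b_Tz=b_T(V+n+z)$ and $n_0+b_0z=b_0(V+n+z)$. Therefore

$$\frac{rd}{V+n+z}=\sum_T\frac{d\,b_T^2}{V_T+n_T+b_Tz}+\frac{d\,b_0^2}{n_0+b_0z}.\tag{6}$$

Subtract (5) from (6) and integrate over $z\ge0$. The result is

$$rD_S(t,n,V)\ge\sum_Tb_TD_{X_T}(t_T,n_T,V_T).$$

Multiplying by $V+n$ gives

$$r(V+n)D_S(t,n,V)\ge\sum_T(V_T+n_T)D_{X_T}(t_T,n_T,V_T).\tag{7}$$

**Averaging over quantiles.** Integrate (7) over $\alpha\in(0,1)$. By definition, $H_{\sigma_T}(X_T)=d\,s(V_T/\sigma_T^2)$, so Theorem 5 shows that each term on the right integrates to zero. By the same theorem, the integral of the left side is a positive multiple of $H_\sigma(S)-d\,s(V/\sigma^2)$. Hence $V_\sigma(S)\ge V$.

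It remains to consider the case in which $V_T>V$ for some $T$. Apply the case $r=1$, already proved, to the family $\{T\}$. It gives $V_\sigma(S)\ge V_T>V$. ∎

## A.2 Proof of Proposition 1

Let $X$ and $Y$ be Gaussians supported on the first coordinate axis, with variances $L\sigma_1^2$ and $L\sigma_2^2$. Put $c=(\sigma_1^2+\sigma_2^2)/\sigma^2>1$. Then

$$H_{\sigma_1}(X)=H_{\sigma_2}(Y)=s(L),\qquad H_\sigma(X+Y)=s(cL).$$

Using $s(v)=\frac12\log(e^2v)+o(1)$, we obtain, as $L\to\infty$,

$$\frac{V_\sigma(X+Y)}{V_{\sigma_1}(X)+V_{\sigma_2}(Y)}=\frac{s^{-1}(s(cL)/d)}{c\,s^{-1}(s(L)/d)}\longrightarrow c^{1/d-1}<1 .\qquad∎$$

## A.3 Proof of Theorem 3

Monotonicity is Theorem 2 with $m=r=1$.

**Lower bound.** We may assume $h(X)>-\infty$. Let $W\sim\mathcal N(0,LI)$ be independent of $X$. All translates of $X$ have the same kernel entropy. Thus $H_\sigma(X+W)-H_\sigma(X)$ is the Holevo information between $W$ and the state $\chi_{X+W}$. By data processing, it is at most

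$$I(W;X+W)=h(X+W)-h(X).$$

Concavity of entropy gives $H_\sigma(X+W)\ge H_\sigma(W)$. Using also the Gaussian upper bound on differential entropy, we get

$$H_\sigma(X)-h(X)\ge\frac d2\log\frac{e^2L}{\sigma^2}-\frac d2\log\Big(2\pi e\Big(L+\frac{\mathbb E\|X\|^2}d\Big)\Big).$$

Letting $L\to\infty$ shows that

$$s\big(V_\sigma(X)/\sigma^2\big)\ge\tfrac12\log\big(e^2N(X)/\sigma^2\big).$$

The asymptotics of $s$ now give $\liminf_{\sigma\to0}V_\sigma(X)\ge N(X)$. By monotonicity, $V_\sigma(X)\ge N(X)$ for every $\sigma$.

**Upper bound.** The Frank–Lieb inequality [22] concerns a density operator on $L^2(\mathbb R^d)$ whose position and momentum distributions have finite entropies $h_{\rm pos}$ and $h_{\rm mom}$. It bounds the von Neumann entropy above by $h_{\rm pos}+h_{\rm mom}-d\log2\pi$.

Realize $k_\sigma$ by the unit vectors proportional to $y\mapsto e^{-\|y-x\|^2/\sigma^2}$. The position distribution of $C_X$ is then the law of $X+\frac\sigma2Z$, and its momentum distribution is $\gamma_\sigma$. Hence

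$$H_\sigma(X)\le\frac d2\log\frac{e^2N(X+\frac\sigma2Z)}{\sigma^2}.$$

Since $s(v)\ge\frac12\log(e^2v)$, this gives $V_\sigma(X)\le N(X+\frac\sigma2Z)$.

**The limit.** Relative entropy with respect to $\mathcal N(0,I)$ is weakly lower semicontinuous, and the second moment of $X+\varepsilon Z$ converges to that of $X$. Therefore $\limsup_{\varepsilon\to0}N(X+\varepsilon Z)\le N(X)$. The two bounds now give the limit. ∎

## A.4 Proof of Theorem 4

We first establish a variational formula for $F$ and a duality identity for $J$.

Take $U,\pi$ as in Section 5. Fix $\theta\in(0,1)$, and write $\bar\theta=1-\theta$ and $t=\theta\bar\theta$. For a bounded operator $A$ on $L^2(\pi)$, define the $L^2(\pi)$-valued functions

$$a(y)=\overline{\chi_y}\cdot A\chi_y,\qquad\tilde a(y)=\chi_y\cdot\overline{A^*\chi_y}.$$

Set

$$\Delta=\mathbb E[a(U)-\tilde a(U)],\qquad Q=\theta\operatorname{Var}a(U)+\bar\theta\operatorname{Var}\tilde a(U),$$

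where $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$.

**Lemma 1.** *For real $f\in L^2(\pi)$, every bounded $A$ and $0<t'\le t$,*

$$F_{U,\pi}(t';f)\ge2\operatorname{Re}\int f\Delta\,d\pi-t'\|\Delta\|^2-Q .\tag{8}$$

*When $t'=t$, equality holds for some bounded $A$.*

*Proof.* Every sesquilinear form $B$ on the range of $\rho$ satisfies $\mathbb EB(\chi_U,\chi_U)=\sum_k\lambda_kB(u_k,u_k)$. Write $A_{jk}=\langle u_j,Au_k\rangle$. Since $|\chi_U|=1$, we obtain the following identities for every complex $\varphi\in L^2(\pi)$:

$$\sum_{j,k}\lambda_j|\varphi_{kj}|^2=\sum_{j,k}\lambda_k|\varphi_{kj}|^2=\|\varphi\|^2,\tag{9}$$

$$\int\varphi\Delta\,d\pi=\sum_{j,k}(\lambda_k-\lambda_j)\varphi_{kj}A_{jk},$$

$$\|A\|_\theta^2:=\theta\,\mathbb E\|a(U)\|^2+\bar\theta\,\mathbb E\|\tilde a(U)\|^2=\sum_{j,k}(\theta\lambda_k+\bar\theta\lambda_j)|A_{jk}|^2 .$$

Put $\mu_{jk}=\bar\theta\lambda_k+\theta\lambda_j$. Then

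$$\mu_{jk}(\theta\lambda_k+\bar\theta\lambda_j)=\lambda_j\lambda_k+t(\lambda_j-\lambda_k)^2 .$$

Completing the square in each $A_{jk}$ therefore gives

$$\max_A\Big\{2\operatorname{Re}\int\varphi\Delta\,d\pi-\|A\|_\theta^2\Big\}=\sum_{j,k}\mu_{jk}\kappa_{jk}(t)|\varphi_{kj}|^2 .$$

The maximizer has entries $(\lambda_k-\lambda_j)\overline{\varphi_{kj}}/(\theta\lambda_k+\bar\theta\lambda_j)$, and zero entries where $\lambda_j=\lambda_k=0$. It is bounded because it is supported on finitely many square-summable rows and columns.

Next, observe that

$$\|A\|_\theta^2=Q+t\|\Delta\|^2+\|\theta\,\mathbb Ea(U)+\bar\theta\,\mathbb E\tilde a(U)\|^2 .$$

Adding to $A$ the operator of multiplication by a bounded function shifts both $a$ and $\tilde a$ by that function. This leaves $Q$ and $\Delta$ unchanged, and can make the last term arbitrarily small. Consequently,

$$\max_A\Big\{2\operatorname{Re}\int\varphi\Delta\,d\pi-t\|\Delta\|^2-Q\Big\}=\sum_{j,k}\mu_{jk}\kappa_{jk}(t)|\varphi_{kj}|^2,\tag{10}$$

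with the same maximizer.

For real $f$ we have $|f_{jk}|=|f_{kj}|$. In sums involving $f$, we may therefore replace $\mu_{jk}$ by $(\lambda_j+\lambda_k)/2$. This proves the lemma for $t'=t$.

Now let $\varepsilon=t-t'>0$. For complex numbers $x,y$,

$$\kappa_{jk}(t)|x+\varepsilon y|^2\le\kappa_{jk}(t')|x|^2+\varepsilon|y|^2 .$$

This is trivial if $\lambda_j=\lambda_k$. Otherwise it follows from Cauchy–Schwarz, since $1/\kappa_{jk}(t)=1/\kappa_{jk}(t')+\varepsilon$.

Given $A$, apply (10) with $\varphi=f+\varepsilon\overline\Delta$, and then use (9):

$$2\operatorname{Re}\int f\Delta\,d\pi+(2\varepsilon-t)\|\Delta\|^2-Q\le F_{U,\pi}(t';f)+\varepsilon\|\Delta\|^2 .$$

This is (8). ∎

**Conditioning.** Suppose that $U=U'+U''$ with independent summands. Let $M_y$ denote multiplication by $\chi_y$, and put $A'=\mathbb E[M_{U''}^*AM_{U''}]$. The functions associated with $A'$ satisfy

$$a'(U')=\mathbb E[a(U)\mid U'],\qquad\tilde a'(U')=\mathbb E[\tilde a(U)\mid U'].\tag{11}$$

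In particular, $(U',A')$ has the same $\Delta$ as $(U,A)$.

**Proof of part (a).** Take $\pi=\gamma_\sigma$ and $f=w_\ell$. Choose $\theta$ with $\theta\bar\theta=n/\sigma^2$, and choose $A$ attaining equality in Lemma 1 for $U=S$. For each $T$, let $Q_T$ be the variance term obtained from (11) with $U'=X_T$.

Hoeffding's decomposition writes $a(S)-\mathbb Ea(S)$ as an orthogonal sum $\sum_{B\ne\varnothing}a_B$ over index sets, with

$$\operatorname{Var}\mathbb E[a(S)\mid X_i,\ i\in T]=\sum_{\varnothing\ne B\subseteq T}\mathbb E\|a_B\|^2 .$$

Each nonempty $B$ is contained in at most $r$ members of $\mathcal C$. The same reasoning applies to $\tilde a$, so $\sum_TQ_T\le rQ$.

Lemma 1, applied to $X_T$ and the function $b_Tf$, gives

$$b_T^2F_{X_T,\pi}(n_T/\sigma^2;f)\ge2b_T\operatorname{Re}\int f\Delta\,d\pi-\frac{n_T}{\sigma^2}\|\Delta\|^2-Q_T .$$

If $n_0>0$, then $\|f\|^2=\sigma^{-2}$ and Cauchy–Schwarz also give

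$$\frac{b_0^2}{n_0}\ge2b_0\operatorname{Re}\int f\Delta\,d\pi-\frac{n_0}{\sigma^2}\|\Delta\|^2 .$$

The right sides of these inequalities sum to at least $rF_{S,\pi}(n/\sigma^2;f)$. Summing over $\ell$ proves (a). ∎

For part (b), we exchange the roles of data and frequencies. Let $X$ have law $\pi=\sum_i\pi_i\delta_{x_i}$, with distinct atoms and positive weights, and let $\Omega_\sigma\sim\gamma_\sigma$.

In the normalized indicator basis of $L^2(\pi)$, the operator $\rho$ associated with $U=\Omega_\sigma$ is the positive definite matrix

$$\Gamma=\big[\sqrt{\pi_i\pi_{i'}}\,k_\sigma(x_i,x_{i'})\big]_{i,i'} .$$

Multiplication by $w_\ell$ is a real diagonal matrix $E_\ell$. Let $(e_j)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\lambda_j$, and set $c_{jk}=\sum_\ell|\langle e_j,E_\ell e_k\rangle|^2$. Define

$$K_X(\sigma,t):=\sum_\ell F_{\Omega_\sigma,\pi}(t;w_\ell)=\sum_{j,k}\frac{\lambda_j+\lambda_k}2\kappa_{jk}(t)c_{jk}.\tag{12}$$

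**Lemma 2.** *With $t=n/\sigma^2$,*

$$J_X(\sigma,n)=\frac dn-\frac{tK_X(\sigma,t)}{n^2},\qquad0\le tK_X(\sigma,t)\le\mathbb E\|X\|^2 .$$

*Proof.* The bounds follow from $0\le t\kappa_{jk}(t)\le1$ and (9).

Let $\Phi$ send the $i$th basis vector to $\sqrt{\pi_i}\chi_{x_i}\in L^2(\gamma_\sigma)$. Then $C_X=\Phi\Phi^*$ and $\Gamma=\Phi^*\Phi$. The positive eigenvalues of $C_X$ are thus the $\lambda_j$, with eigenvectors $u_j=\Phi e_j/\sqrt{\lambda_j}$.

Differentiating the Gaussian characteristic function gives $\Phi^*w_\ell\Phi=i\sigma^{-2}(\Gamma E_\ell-E_\ell\Gamma)$. Hence

$$\sum_\ell|\langle u_j,w_\ell u_k\rangle|^2=\frac{(\lambda_j-\lambda_k)^2}{\sigma^4\lambda_j\lambda_k}\,c_{jk}.$$

Also,

$$1-t\kappa_{jk}(t)=\frac{\lambda_j\lambda_k}{\lambda_j\lambda_k+t(\lambda_j-\lambda_k)^2},$$

which vanishes for pairs involving the null space of $C_X$. Applying (9) in $L^2(\gamma_\sigma)$, we conclude that

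$$d\sigma^{-2}-tJ_X(\sigma,n)=\sigma^{-4}K_X(\sigma,t).$$

Rearranging proves the identity. ∎

**Proof of part (b).** Put $\eta=\sigma'^2/\sigma^2\le1$ and $t=n/\sigma'^2$. We can write $\Omega_{\sigma'}=\Omega_\sigma+\Omega''$ with independent Gaussian summands. Corresponding coordinates of $\Omega_{\sigma'}$ and $\Omega_\sigma$ then have correlation $\sqrt\eta$.

Conditional expectation given $\Omega_\sigma$ multiplies a normalized Hermite coefficient of total degree $k$ by $\eta^{k/2}$. It therefore multiplies the variance of a function of $\Omega_{\sigma'}$ by at most $\eta$.

Choose $A$ attaining equality in Lemma 1 for $U=\Omega_{\sigma'}$ and $f=w_\ell$. Apply (11) with $U'=\Omega_\sigma$. The resulting variance term satisfies $Q'\le\eta Q$. Now use (8) with parameter $\eta t$ and function $\eta f$:

$$\eta^2F_{\Omega_\sigma,\pi}(\eta t;f)\ge\eta\Big(2\operatorname{Re}\int f\Delta\,d\pi-t\|\Delta\|^2-Q\Big)=\eta F_{\Omega_{\sigma'},\pi}(t;f).$$

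Summing over $\ell$ gives $\eta t\,K_X(\sigma,\eta t)\ge t\,K_X(\sigma',t)$. Since $\eta t=n/\sigma^2$, Lemma 2 proves (b). ∎

## A.5 Proof of Theorem 5

Regard $\Gamma$ as a function of $\tau=\sigma^{-2}$. Entrywise differentiation gives

$$\frac{d\Gamma}{d\tau}=-\frac12\sum_\ell[E_\ell,[E_\ell,\Gamma]].$$

The matrix $\Gamma$ has trace one and is positive definite for $\tau>0$. Therefore

$$\frac{dH_\sigma(X)}{d\tau}=-\operatorname{Tr}\Big(\frac{d\Gamma}{d\tau}\log\Gamma\Big)=\frac12\sum_{j,k}c_{jk}(\lambda_j-\lambda_k)\log\frac{\lambda_j}{\lambda_k}.$$

By (12) and the symmetry of $c_{jk}$,

$$K_X(\sigma,\theta\bar\theta)=\sum_{j,k}c_{jk}\frac{(\lambda_j-\lambda_k)^2}{\theta\lambda_k+\bar\theta\lambda_j}.$$

Integrating this identity in $\theta$ shows that

$$\frac{dH_\sigma(X)}{d\tau}=\frac12\int_0^1K_X(\sigma,\theta\bar\theta)\,d\theta .$$

At $\tau=0$, the matrix $\Gamma$ has rank one and entropy zero. Integrate from there, exchange the integrals by Tonelli's theorem, and substitute $z=\theta\bar\theta/\tau$. Lemma 2 gives

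$$H_\sigma(X)=\frac12\int_0^1\int_{\sigma^2\theta\bar\theta}^\infty\Big[\frac dz-J_X\Big(\sqrt{z/(\theta\bar\theta)},\,z\Big)\Big]dz\,d\theta .\tag{13}$$

The bracket lies between $0$ and $\mathbb E\|X\|^2/z^2$. Also,

$$\int_n^\infty\Big(\frac1z-\frac1{V+z}\Big)dz=\log\Big(1+\frac Vn\Big).$$

It follows that the integral defining $D_X$ converges absolutely.

Subtract $d$ times (1) from (13), and substitute $x=|1-2\theta|$. With $t(x)=(1-x^2)/4$, we obtain

$$H_\sigma(X)-d\,s(v)=\frac12\int_0^1D_X\big(t(x),\sigma^2t(x),V\big)\,dx .$$

The integrand is a difference of two nonnegative integrable functions.

Finally, substitute $x=\nu\tanh(\alpha\operatorname{artanh}(1/\nu))$, which maps $(0,1)$ increasingly onto itself. Then $t(x)=q_\alpha(v)$, and

$$\frac{dx}{d\alpha}=\frac{\nu^2-x^2}\nu\operatorname{artanh}\frac1\nu=2s'(v)\big(v+q_\alpha(v)\big).$$

This proves the stated formula. ∎

## A.6 Proof of Proposition 2

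We first show that $q_\alpha$ is nondecreasing and concave. Consider

$$f(z)=\tanh(\alpha\operatorname{artanh}z)=\frac{\zeta^\alpha-1}{\zeta^\alpha+1},\qquad\zeta=\frac{1+z}{1-z},$$

on the complex plane slit along $(-\infty,-1]$ and $[1,\infty)$.

On this domain, $\zeta$ avoids $(-\infty,0]$. Thus $\zeta^\alpha$ lies in the sector $|\arg|<\alpha\pi$, which has positive distance from $-1$. Consequently $f$ is bounded and holomorphic. It is also odd, is real on $(-1,1)$, and maps the upper half-plane into itself.

Write $f(z)=\sum_{k\ge0}\beta_kz^{2k+1}$ for $|z|<1$. Since $f$ is bounded, the contour in Cauchy's formula can be deformed onto the slits. This gives

$$\beta_k=\frac1\pi\int_{|x|>1}\frac{\operatorname{Im}f(x+i0)}{x^{2k+2}}\,dx\ \ge0 .$$

Hence

$$\nu f(1/\nu)=\sum_{k\ge0}\beta_k(1+4v)^{-k}$$

is nonnegative, nonincreasing and convex in $v$. Its square has the same three properties and equals $1-4q_\alpha(v)$. Therefore $q_\alpha$ is nondecreasing and concave. Since $q_\alpha(0+)=0$, the ratio $q_\alpha(v)/v$ is nonincreasing.

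The function $\mathsf n$ is the perspective of $q_\alpha$. It is thus concave and homogeneous of degree one, and so it is superadditive. With $v=V/y$, the four monotonicity statements follow from

$$\mathsf n=y\,q_\alpha(v)=V\,\frac{q_\alpha(v)}v,\qquad\mathsf R=y\Big(1+\frac v{q_\alpha(v)}\Big)=y+\frac V{q_\alpha(v)} .\qquad∎$$
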